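# How Often to Reoptimize: Sharp Worst-Case Bounds for Lagrangian Index Policies in Dynamic Selection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a dynamic selection problem, a decision maker picks at most $N$ items in each of $T$ periods. Brown and Smith proved that the optimal Lagrangian index policy is within $O(2^T\sqrt N)$ of optimal, and found in examples that reoptimizing the Lagrangian helps. We determine how much reoptimization can help in the worst case, for large $T$ and $N\ge T^8$. Rewards lie in $[0,1]$, and there may be any number of heterogeneous, nonstationary items. We construct a single problem on which the policy loses $\Omega(T^{5/2}\sqrt{N/\log T})$ under every reoptimization schedule, including adaptive ones. Reoptimizing every $\lceil\frac12\log_2T\rceil$ periods guarantees this rate on all problems. Reoptimizing in every period is worse, with worst-case loss $\Theta(T^{5/2}\sqrt N)$. More generally, we find the worst-case loss, up to absolute constants, for every interval $k$ with $N\ge4^{k+1}$. The case $k=T$ shows that the factor $2^T$ is tight.

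*Keywords:* dynamic programming, restless bandits, Lagrangian relaxations, reoptimization, lower bounds

## 1. Introduction

A retailer with limited shelf space, or an employer with limited interview slots, must decide again and again which items deserve a scarce resource. Brown and Smith (2020), BS hereafter, call these dynamic selection problems. Their optimal Lagrangian index policy finds prices under which the capacity constraints hold on average. It ranks items using these prices and breaks ties using an optimal solution of the relaxed problem. If at most $N$ items may be selected per period, it is within $O(\sqrt N)$ of optimal, however many items and states there are.

The constant in this guarantee is of order $2^T$, where $T$ is the horizon. The guarantee is therefore informative only for horizons logarithmic in $N$. The natural remedy, which BS test numerically, is to recompute the prices and the tiebreaker as states are observed. We ask how far this remedy can improve the guarantee, and how often it should be applied.

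Two effects work against each other. Between reoptimizations, the index policy can double a random imbalance in every period. At a reoptimization, the relaxed problem may pay to cancel an imbalance that later noise would have cancelled for free, and these payments grow with the square root of the number of reoptimizations. We show that, for large problems, these two effects determine the worst case up to absolute constants. They balance at an interval of about $\frac12\log_2T$ periods.

### 1.1. Literature Review

Our work relates to three streams of research. The first concerns Lagrangian relaxations of restless bandits and weakly coupled dynamic programs (Whittle 1988, Adelman and Mersereau 2008). Hu and Frazier (2017), Zayas-Cabán et al. (2019) and BS prove asymptotic optimality for a fixed horizon. Zhang and Frazier (2021), Gast et al. (2021) and Yan et al. (2024) obtain faster rates under nondegeneracy or uniqueness conditions. Zhang and Frazier (2022) point to the exponential constants in such bounds as an obstacle to treating long horizons. That index policies can have unstable dynamics goes back to Weber and Weiss (1990).

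The second stream studies reoptimization in every period (Bertsimas and Mišić 2016, Gast et al. 2021). Brown and Zhang (2025) prove square-root guarantees with heterogeneous items. Narasimha and Gast (2025) do so for average rewards under an ergodicity condition. Closest to our upper bound is Gast et al. (2022), who obtain a gap of order $T^2\sqrt S$ for $S$ statistically identical items with a fixed state space. Like them, we add up the expected decreases in the relaxed value. We bound these decreases jointly over time, allow any interval, and need no restriction on the items or their state spaces.

The third stream concerns re-solving in revenue management. Cooper (2002) shows that re-solving can hurt. Jasin and Kumar (2013) show that no schedule removes the square-root loss of bid-price and booking-limit controls. Bumpensanti and Wang (2020) obtain bounded loss by combining infrequent re-solving with thresholds. Our hedging example borrows an idea from finance: under proportional transaction costs, the cost of rebalancing grows with the square root of its frequency (Leland 1985).

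### 1.2. Contributions and Outline

For large $T$ and $N\ge T^8$, our main contributions are:

(i) an example, with at most $TN$ items, on which the index policy loses $\Omega(T^{5/2}\sqrt{N/\log T})$ under every reoptimization schedule;

(ii) a guarantee for periodic reoptimization that matches this rate when the interval is $\lceil\frac12\log_2T\rceil$; and

(iii) examples showing that this guarantee has the right order for every interval $k$ with $N\ge4^{k+1}$.

The lower bounds are measured against an optimal policy, so they do not come from slack in the Lagrangian bound. They hold for every choice of optimal multipliers and optimal tiebreaker.

We define the model and policies in §2, state the results in §3, and construct the examples in §4. The upper bound is proved in the appendix. Numbered references to BS follow their working paper of November 21, 2017.

## 2. The Dynamic Selection Problem

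### 2.1. General Model

There are $S$ items and periods $t=1,\dots,T$. Item $s$ has a state $x_s$ in a finite set. In period $t$ the decision maker chooses actions $u_{t,s}\in\{0,1\}$ subject to
$$n_t:=\sum_su_{t,s}\le N_t,\qquad\text{where } 1\le N_t\le N.$$
Item $s$ earns $r_{t,s}(x_s,u_{t,s})\in[0,1]$ and moves to a random state $\tilde\chi_{t,s}(x_s,u_{t,s})$, independently of the other items. We write $r_{t,s}$ for the realized reward and $r_t=\sum_sr_{t,s}$.

The initial state is fixed and all policies are nonanticipative. We let $V^\pi$ be the expected total reward of policy $\pi$, and $V^*$ its maximum over feasible policies.

### 2.2. The Lagrangian

For multipliers $\lambda\ge0$, let $V^\lambda_{T+1,s}=0$ and define
$$Q^\lambda_{t,s}(x,u)=r_{t,s}(x,u)+\mathbb E\,V^\lambda_{t+1,s}(\tilde\chi_{t,s}(x,u)),\qquad V^\lambda_{t,s}(x)=\max_{u\in\{0,1\}}\{Q^\lambda_{t,s}(x,u)-\lambda_tu\}.$$
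The *index* is $i_{t,s}(x)=Q^\lambda_{t,s}(x,1)-Q^\lambda_{t,s}(x,0)$. The Lagrangian and its optimal value are
$$L_t^\lambda(\mathbf x)=\sum_{\tau\ge t}\lambda_\tau N_\tau+\sum_sV^\lambda_{t,s}(x_s),\qquad L_t(\mathbf x)=\min_{\lambda\ge0}L^\lambda_t(\mathbf x).$$
We write $L$ for the value of $L_1$ at the initial state.

Let $\delta_{t,s}=(i_{t,s}-\lambda_t)^+-(i_{t,s}-\lambda_t)u_{t,s}\ge0$ be the shortfall of the chosen action in the item's recursion. Telescoping shows that any policy started from $\mathbf x$ in period $t$, feasible or not, satisfies
$$V^\lambda_{t,s}(x_s)=\mathbb E\sum_{\tau\ge t}\big(r_{\tau,s}-\lambda_\tau u_{\tau,s}+\delta_{\tau,s}\big). \tag{1}$$
Summing over items gives
$$L^\lambda_t(\mathbf x)-\mathbb E\sum_{\tau\ge t}r_\tau=\mathbb E\sum_{\tau\ge t}\Big[\lambda_\tau(N_\tau-n_\tau)+\sum_s\delta_{\tau,s}\Big]. \tag{2}$$
We call the bracketed term the *loss* in period $\tau$. For a feasible policy it is nonnegative on every sample path.

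A *plan* draws a deterministic item-specific policy $\psi_s$ for each item, independently across items. It is *feasible on average* if $\mathbb E\,n_\tau\le N_\tau$ in every remaining period. We use the following standard result (BS, Propositions 1, 2 and 4 and §3.4).

**Proposition 1** (Duality). *$L_t(\mathbf x)$ is the largest expected reward of a plan that starts from $\mathbf x$ in period $t$ and is feasible on average. In addition, $V^*\le L$. For any optimal plan and any optimal $\lambda$:*

*(i) every $\delta_{\tau,s}$ is zero almost surely under the plan;*

*(ii) the plan has $\mathbb E\,n_\tau=N_\tau$ whenever $\lambda_\tau>0$.*

Optimal plans are what BS call optimal mixed policies.

### 2.3. Index Policies with Reoptimization

Given $\lambda$ and $\psi=(\psi_1,\dots,\psi_S)$, call an item a *candidate* if its index is positive, or if its index is zero and $\psi_s$ selects it in its current state. The optimal Lagrangian index policy of BS (§4.4) ranks candidates by index, with ties going to items that $\psi$ selects. It takes the top $N_t$ candidates, or all of them if there are fewer. We allow remaining ties to be broken in any way.

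To *reoptimize* in period $t$ is to choose optimal multipliers and an optimal plan for the current state and draw a new $\psi$ from that plan, before making the period-$t$ selection. A *reoptimized index policy* does this in period 1 and in any set of later periods, and always uses the latest $\lambda$ and $\psi$. The decision to reoptimize may be randomized and may depend on the whole history.

Let $\Pi$ be the set of these policies. Let $\Pi_k\subset\Pi$ consist of those that reoptimize exactly in periods $1,k+1,2k+1,\dots$. BS analyze $\Pi_T$ in their §6 and simulate $\Pi_1$ in their §5.3.

## 3. Performance Bounds

We begin with a benchmark. The argument is the familiar one of following a relaxed solution and discarding the overflow, and we claim no novelty for it.

**Proposition 2** (Benchmark). *In every problem, $L-V^*\le\frac14T(T+1)\sqrt N$.*

*Proof.* Draw $\psi$ from an optimal plan, and let $\hat n_t$ be the number of items it selects in period $t$ when unconstrained. This is a sum of independent Bernoulli variables with mean at most $N_t$, so $\mathbb E(\hat n_t-N_t)^+\le\frac12\sqrt N$.

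Now follow $\psi$, but whenever capacity is exceeded, discard the excess items and never select them again. At most $(\hat n_t-N_t)^+$ items are discarded in period $t$, and each forgoes at most $T-t+1$. Summing over $t$ gives the result. ∎

The next result is our guarantee for periodic reoptimization.

**Proposition 3** (Upper bound). *Let $1\le k\le T$, $K=\lceil T/k\rceil$ and $M=\min\{S,TN\}$. In every problem, every $\pi\in\Pi_k$ satisfies*
$$L-V^\pi\le3K(T-k+2)\,2^k\sqrt N+3T\sqrt{KTM}+7K^2T^3\ln(T^2N+1). \tag{3}$$

*Proof.* See Appendix A.

The first term comes from the doubling argument of BS, applied between reoptimizations. The main work is in the second term. At each reoptimization the relaxed value falls by an amount governed by the news about future demand for capacity. If the plan never changed, this news would form a martingale and its variances would add up. But the plan may change completely at each reoptimization.

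We therefore measure news against the selections that the policy itself will eventually make, whose conditional probabilities do form a martingale. Each use of this substitute costs a $1/(2K)$ share of the gap $L-V^\pi$, plus lower-order terms. The total cost can then be absorbed into the left side of (3).

To state the main results, define
$$f(T,k)=f_1+f_2,\qquad f_1=\frac{T(T-k+1)}{k}\,2^k,\qquad f_2=\frac{T^{5/2}}{\sqrt k}.$$
In both theorems, $c$, $C$ and $T_0$ are positive absolute constants.

**Theorem 1** (Periodic reoptimization). *Let $T\ge T_0$, $N\ge T^8$ and $1\le k\le T$.*

*(i) In every problem, every $\pi\in\Pi_k$ has $V^*-V^\pi\le L-V^\pi\le Cf(T,k)\sqrt N$.*

*(ii) If also $N\ge4^{k+1}$, there is a problem with $N_t=N$ for all $t$ in which every $\pi\in\Pi_k$ has $V^*-V^\pi\ge cf(T,k)\sqrt N$.*

*Proof.* For (i), use $K\le2T/k$ and $M\le TN$. The three terms in (3) are at most $12f_1\sqrt N$, $3\sqrt2f_2\sqrt N$ and $28f_2T^{5/2}\ln(T^2N+1)$. Since $T\le N^{1/8}$, we have $T^{5/2}\ln(T^2N+1)=O(\sqrt N)$. Part (ii) is proved in §4.4. ∎

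Table 1 lists some cases. In the last one the policy is never reoptimized after period 1. The constants in Proposition 5 of BS sum to $\Theta(2^T)$, so their bound has the right order in $T$ as well as in $N$.

| Interval $k$ | Order of worst-case $(V^*-V^\pi)/\sqrt N$ |
|---|---|
| $1$ | $T^{5/2}$ |
| $\lceil\frac12\log_2T\rceil$ | $T^{5/2}/\sqrt{\log T}$ |
| $\lceil\log_2T\rceil$ | $T^3/\log T$ |
| $T$ | $2^T$ |

Table 1: Worst-case rates for $T\ge T_0$ and $N\ge\max\{T^8,4^{k+1}\}$

One might hope to beat the second row by spacing reoptimizations unevenly, by tailoring them to the problem, or by triggering them when the state drifts. None of these improves the worst-case order.

**Theorem 2** (Arbitrary schedules). *Let $T\ge T_0$ and $N\ge T^8$.*

*(i) For $k=\lceil\frac12\log_2T\rceil$, every $\pi\in\Pi_k$ has $L-V^\pi\le C\,T^{5/2}\sqrt{N/\log T}$ in every problem.*

*(ii) There is a single problem, with $N_t=N$ for all $t$ and $S\le TN$, in which every $\pi\in\Pi$ has*
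$$V^*-V^\pi\ge c\,T^{5/2}\sqrt{N/\log T}.$$

*Proof.* For this $k$ we have $2^k\le2\sqrt T$ and hence $f(T,k)\le3T^{5/2}/\sqrt k$. Part (i) then follows from Theorem 1(i). Part (ii) is proved in §4.4. ∎

Thus every reoptimized index policy has a worst case exceeding that of the discarding policy in Proposition 2 by a factor of order at least $\sqrt{T/\log T}$.

The example in Theorem 2 needs of order $TN$ items. If $S=o(TN)$, then (3) gives a gap of smaller order for the interval in part (i). Having $S$ of order $TN$ means that there is roughly enough capacity to select each item once, as in the applicant screening example of BS.

## 4. Examples

### 4.1. Conventions

**Eligibility and points.** In each period an item is either *eligible* or not, depending on its state. An eligible item earns a stated number of *points* when selected, and unselected items earn none. Selecting an ineligible item earns no points and does not affect its transition. A *retired* item is never eligible again. In our examples no item is eligible after some period $T'$, and each item's total points lie in $[-6,6]$ on every path.

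To obtain rewards in $[0,1]$, let the state record the item's points. Give the item a reward of $\frac12$ in every period, less $\frac14$ if it is selected while ineligible. In each of the $W=T-T'+1$ periods $T',\dots,T$, add $\frac1{24}$ of its total points.

A point is then worth $W/24$, and points already earned do not affect indices. Ineligible items have negative indices for every $\lambda$, so index policies and optimal plans never select them. We measure multipliers, indices and losses in points.

**Modules.** Each example is assembled from *modules* with disjoint sets of items and disjoint sets of periods. An item can be eligible only in the periods of its own module. The relaxed problem and its dual therefore separate, so optimal multipliers and plans restrict to optimal multipliers and plans for each module.

For each module we give *reference prices* that are optimal in the initial state. Periods outside all modules have reference price zero. We always compute losses at the reference prices. By (2), every feasible policy satisfies
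$$L-V^\pi=\frac W{24}\,\mathbb E[\text{total loss in points}]. \tag{4}$$

**Binomial estimates.** If $X+n$ is binomial with $2n$ trials and success probability $\frac12$, then
$$\mathbb EX^2=n/2,\qquad\max_y\mathbb P(X=y)\le(\pi n)^{-1/2},\qquad\mathbb E|X|\ge\sqrt{n/6}. \tag{5}$$
The last bound follows from Hölder's inequality and $\mathbb EX^4\le3(\mathbb EX^2)^2$.

### 4.2. The Doubling Module

This module punishes a policy that does not reoptimize. It realizes, in consecutive periods, the worst case allowed for in Lemma 2 of BS.

The module occupies $k\ge2$ consecutive periods, which we label $1,\dots,k$. Assume $N\ge2^k$, and let $a=\lfloor N/2^k\rfloor$ and $h=\lfloor N/2\rfloor$. Set $w_j=2^{j-2}a$ for $2\le j<k$ and $w_k=1$. For $2\le j\le k$, set
$$h_j=h+\sum_{i=2}^{j-1}w_i,\qquad p_j=2^{j-k}.$$
Note that $h_j+w_j\le h+2^{k-2}a\le3N/4$. The reference prices are $p_1=0$ and $p_2,\dots,p_k$.

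A *regular* item is eligible in every remaining period $j$ of the module and earns $2p_j$ if selected. It stays regular whether selected or not. The module contains three kinds of items.

(i) There are $2h$ *seeds*, which are ineligible in period 1. At the end of that period each becomes regular with probability $\frac12$ and otherwise retires.

(ii) For each $j\ge2$ there are $N-h_j-w_j$ *fillers*. They are eligible only in period $j$ and earn $2p_j$.

(iii) For each $j\ge2$ there is a *pool* of $2w_j$ items, first eligible in period $j$. A pool item selected in period $j$ earns $\sum_{i=j}^kp_i$ and retires. Otherwise it becomes regular.

Let $D$ be the number of seeds that become regular, minus $h$. Since $\pi h\ge N$, (5) gives
$$\mathbb P(|D|<y)\le\frac{2y+1}{\sqrt N}\quad(y>0),\qquad\mathbb P(|D|>a)\le\frac N{4a^2}. \tag{6}$$
We say the module is *neglected* on a sample path if there is no reoptimization in its periods $2,\dots,k$.

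**Lemma 1.** *The reference prices are optimal. For any $\pi\in\Pi$, on any path where the module is neglected and $|D|\le a$, the loss in its last period is at least $2^{k-2}|D|-1$.*

*Proof.* **Solution of the dual.** At prices $p$, a regular item has value $\sum_{i\ge j}p_i$ from period $j$ on. In period $j$, regular items and fillers therefore have index $2p_j$, and items in pool $j$ have index $p_j$.

Consider the plan that selects all regular items, all eligible fillers and half of each pool. In each period $j\ge2$ it has $h_j$ regular items on average, so it selects $N$ items on average. Its expected loss is zero. By (2) and Proposition 1, this plan and $p$ are both optimal.

Let $\mu$ be any optimal multipliers, and apply Proposition 1 with this plan. We get $\mu_1=0$. Regular items are selected, so $\mu_j\le2p_j$. Each pool is split, so
$$\sum_{i\ge j}p_i-\mu_j=\sum_{i>j}(2p_i-\mu_i),\qquad j=2,\dots,k.$$
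Backward induction gives $\mu=p$. The module's items do not move before the end of its first period, so every reoptimization up to and including that period returns these prices.

**Behavior of the index policy.** In a neglected module, then, regular items and fillers outrank the current pool, and all of them have positive indices. We claim that there are $h_j+2^{j-2}D$ regular items in period $j$. This is true for $j=2$.

Suppose it is true for some $j<k$. Regular items and fillers together number $N-w_j+2^{j-2}D$. This lies in $[N-2w_j,N]$ because $|D|\le a$. The policy selects all of them, along with $w_j-2^{j-2}D$ pool items. The other $w_j+2^{j-2}D$ pool items become regular, which proves the claim for $j+1$.

In period $k$ the price is 1. There are $N-1+2^{k-2}D$ items of index 2 and two items of index 1. If $D>0$, then $2^{k-2}D-1$ items of index 2 are left out. If $D<0$, then $2^{k-2}|D|-1$ units of capacity go unused. Each omitted item or unused unit loses one point. ∎

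### 4.3. The Hedging Module

This module punishes a policy that does reoptimize. Let $d=\lfloor T/4\rfloor$ and fix periods $1=\tau_0<\tau_1<\dots<\tau_m\le d$, with $m\ge1$. The module's periods are the *rounds* $\tau_1,\dots,\tau_m$ and the *delivery periods* $d+1,\dots,2d$. The reference prices are 0 in the rounds and 3 in the delivery periods.

Each delivery period has its own set of items, which we call a *market*. An *order* is an item that is eligible only in its market's delivery period, where it earns 6 points. Let $n=\lfloor N/(2m)\rfloor$ and $\ell=\lfloor N/(3d)\rfloor$. Each market contains the following items.

(i) There are $N-mn-m\ell\ge0$ items that are orders from the start.

(ii) For each $j=1,\dots,m$ there is a *batch* of $2n$ items. At the end of period $\tau_{j-1}$, each becomes an order with probability $\frac12$ and otherwise retires.

(iii) For each round $j$ there are $\ell$ *buy items* and $\ell$ *sell items*, first eligible in that round. The $i$th item of each kind has the fee
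$$\phi=1+\frac{(j-1)\ell+i}{m\ell}\in(1,2].$$
A buy item selected in its round earns $-3-\phi$ and becomes an order, and otherwise retires. A sell item selected in its round earns $3-\phi$ and retires, and otherwise becomes an order.

Selecting a buy or sell item in its round is a *trade*. Fees rise over time, so the relaxed problem prefers to trade early.

Let $B_{j,e}$ be the number of orders produced by batch $j$ of market $e$, minus $n$. Let $\mathcal E$ be the event that
$$\max_{j,e}|B_{j,e}|\le\ell\quad\text{and}\quad\sum_{j,e}|B_{j,e}|\ge\tfrac15md\sqrt n.$$
This event does not depend on the policy. We say the module is *tracked* on a sample path if every interval $(\tau_{j-1},\tau_j]$ contains a reoptimization.

**Lemma 2.** *Let $T$ be sufficiently large and $N\ge T^8$. The reference prices are optimal, and $\mathbb P(\mathcal E)\ge\frac34$. For any $\pi\in\Pi$, on any path in $\mathcal E$ where the module is tracked, the total loss in the rounds is at least $\frac1{10}d\sqrt{mN}$.*

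*Proof.* **Solution of the dual.** At the reference prices an order has value 3, and it has index 6 at delivery. A buy or sell item has index $-\phi$ in its round, so a trade loses $\phi>1$. The plan that never trades and selects every order selects $N$ items on average in each delivery period. Its expected loss is zero, so the reference prices are optimal.

**Reoptimized plans.** Consider a reoptimization at which the next round to be played is round $j$. At most $2d\ell<N$ items are eligible in any round. Capacity in the rounds therefore never binds, and the relaxed problem separates across markets.

Fix a market. Let $I$ be the conditional expected number of orders at delivery if there are no further trades, minus $N$. This is an integer. Suppose $|I|\le\ell$.

Suppose a plan trades item $s$ with probability $y_s$, and let $Y_+$ and $Y_-$ be its expected numbers of buys and sells. The expected number of orders is then $N'=N+I+Y_+-Y_-$. The expected number $z$ selected at delivery can be anything up to $\min\{N,N'\}$. By (2), optimal plans minimize $\sum_s\phi_sy_s+3(N'-z)+3(N-z)$. After optimizing $z$, this becomes
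$$\sum_s\phi_sy_s+3\,|I+Y_+-Y_-|.$$

Fees are positive, so a minimizer does not trade in both directions, trade in the wrong direction, or overshoot. Fees are below 3, so it removes the whole imbalance. Fees are distinct within each kind, so it uses exactly the $|I|$ cheapest remaining items of the required kind. These all belong to round $j$. Every optimal plan therefore makes exactly these trades with probability one.

**Behavior of the index policy.** By Proposition 1(ii), any optimal multipliers are zero in the rounds. The items eligible in a round are still in their initial states, which the current plan reaches with probability one. By Proposition 1(i), $\psi$ selects all of those with positive index and none with negative index. The candidates are therefore exactly the items that $\psi$ selects, and the index policy takes them all.

Now take a tracked path in $\mathcal E$. Initially $I=0$ in every market. By induction on $j$, the last reoptimization in $(\tau_{j-1},\tau_j]$ sees $I=B_{j,e}$ in market $e$. The policy makes $|B_{j,e}|$ trades there in round $j$, which returns $I$ to zero. Since $n\ge N/(4m)$, the loss is at least
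$$\sum_{j,e}|B_{j,e}|\ge\tfrac15md\sqrt n\ge\tfrac1{10}d\sqrt{mN}.$$

**Probability of $\mathcal E$.** We have $\ell\ge N/(4d)$. By Chebyshev's inequality and a union bound, the first condition fails with probability at most $mdn/(2\ell^2)\le4d^3/N$. By (5), the sum in the second condition has mean at least $\frac25md\sqrt n$ and variance at most $mdn/2$. That condition therefore fails with probability at most $25/(2md)$. Both bounds tend to zero as $T$ grows. ∎

### 4.4. Proofs of the Lower Bounds

In both proofs we take $T$ sufficiently large.

**Proof of Theorem 2(ii).** Let
$$\kappa=\lceil3\log_2T\rceil,\qquad m=\Big\lfloor\frac{d-1}{\kappa+1}\Big\rfloor,\qquad\tau_j=1+j(\kappa+1).$$
Use one hedging module with these rounds. For each $j=1,\dots,m$, place a doubling module of length $\kappa$ on periods $\tau_{j-1}+1,\dots,\tau_j-1$. Take $T'=2d$, so that $W\ge T/2$. Each market has at most $2N$ items and each doubling module at most $(\kappa+1)N$. Hence $S\le3dN\le TN$.

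In each doubling module, $a\ge N/(4T^3)$. By (6), the condition
$$\sqrt N/T\le|D|\le a \tag{7}$$
fails for a given module with probability at most $3/T+4T^6/N\le7/T$. There are $m=O(T/\log T)$ such modules. So, with probability at least $\frac12$, $\mathcal E$ occurs and (7) holds in all of them.

Fix any $\pi\in\Pi$ and any such path. There are two cases.

(a) The hedging module is tracked. By Lemma 2, the loss is at least $\frac1{10}d\sqrt{mN}$.

(b) Some interval $(\tau_{j-1},\tau_j]$ contains no reoptimization. Then the $j$th doubling module is neglected. By Lemma 1, the loss is at least $\frac14T^2\sqrt N-1$, which exceeds $\frac1{10}d\sqrt{mN}$.

Losses are nonnegative on all other paths, so (4) gives
$$L-V^\pi\ge\frac T{48}\cdot\frac12\cdot\frac{d\sqrt{mN}}{10}=\Omega\Big(T^{5/2}\sqrt{N/\log T}\Big).$$
By Proposition 2, $L-V^*=O(T^2\sqrt N)$, which is of smaller order. Subtracting gives the result. ∎

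**Proof of Theorem 1(ii).** We first obtain $L-V^\pi=\Omega(\max\{f_1,f_2\}\sqrt N)$.

Suppose $f_2\ge f_1$. Then $2^k\le T^2$, so $k\le2\log_2T$. Use a hedging module alone, with $\tau_j=1+jk$, $m=\lfloor(d-1)/k\rfloor\ge T/(8k)$ and $T'=2d$. Every $\pi\in\Pi_k$ tracks it on every path. Lemma 2 and (4) give
$$L-V^\pi\ge\frac T{48}\cdot\frac34\cdot\frac{d\sqrt{mN}}{10}=\Omega(f_2\sqrt N).$$

Suppose instead that $f_1>f_2$. Then $2^k>\sqrt T$, so $k\ge2$. Place $J=\max\{1,\lfloor T/(2k)\rfloor\}$ doubling modules of length $k$ back to back from period 1, and take $T'=Jk$. Every $\pi\in\Pi_k$ neglects all of them.

Since $N\ge4^{k+1}$, we have $a\ge\sqrt N$. By (6), each module has $\sqrt N/10\le|D|\le a$ with probability at least $\frac12$. By Lemma 1, its expected loss is at least $2^k\sqrt N/100$.

If $k\le T/2$, then $J\ge T/(4k)$ and $W\ge T/2$. Otherwise $J=1\ge T/(2k)$ and $W=T-k+1$. In both cases $JW\ge T(T-k+1)/(8k)$, so (4) gives $L-V^\pi=\Omega(f_1\sqrt N)$.

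Finally, $f(T,k)\ge T^{5/2}/\sqrt{3\log_2T}$ for every $k$. This follows from $f_2$ when $k\le3\log_2T$, and from $f_1\ge2^k$ otherwise. Proposition 2 therefore lets us replace $L$ with $V^*$, as before. ∎

The hedging module also shows that reoptimization can be worse than none on a given problem. Take the example above with $k=1$. A policy in $\Pi_T$ sees $I=0$ in period 1 and never trades. Its expected loss in market $e$ is $3\,\mathbb E|\sum_jB_{j,e}|\le\frac32\sqrt N$ points, so $L-V^\pi=O(T^2\sqrt N)$. Reoptimizing in every period raises this gap to order $T^{5/2}\sqrt N$.

## 5. Conclusions

For large $T$ and sufficiently large $N$, reoptimization reduces the horizon factor in the guarantee of BS from $2^T$ to $T^{5/2}/\sqrt{\log T}$, and no schedule reduces it further. This rate is attained with only $O(T/\log T)$ solutions of the dual problem. A better worst case requires changing the policy itself, as the discarding policy of Proposition 2 does.

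These are worst-case results, and the examples use heterogeneous, nonstationary items designed for the purpose. They are consistent with the small gaps that BS observe in assortment and screening problems. We have not determined whether the learning structure of those problems rules out either effect. We have also not tried to optimize the condition $N\ge T^8$.

## A. Proof of Proposition 3

Fix $\pi\in\Pi_k$ and let $G=L-V^\pi$. The proof has three steps. Lemma 3 compares the policy with its current plan between reoptimizations. Lemma 4 bounds the total news about future selections. Lemma 5 bounds the fall in the relaxed value at a reoptimization.

### A.1. Setup

Block $j=1,\dots,K$ consists of periods $t_j,\dots,t_{j+1}-1$, where $t_j=(j-1)k+1$ and $t_{K+1}=T+1$. Let $\mathbf x_t$ be the state under $\pi$ in period $t$, and define
$$G_j=\mathbb E\Big[L_{t_j}(\mathbf x_{t_j})-\sum_{\tau\ge t_j}r_\tau\Big].$$
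Then $G_1=G$ and $G_{K+1}=0$. Let $\lambda^*$ be optimal in period 1. Since $L_{t_j}\le L^{\lambda^*}_{t_j}$, (2) bounds $G_j$ by the expected loss at prices $\lambda^*$ from period $t_j$ on. Losses are nonnegative, so
$$G_j\le G\quad\text{for all }j. \tag{8}$$

We generate the transition of item $s$ in period $\tau$ as a function of its state, its action and an independent uniform variable $\omega_{\tau,s}$. Let $\mathcal F_j$ contain all randomness before block $j$ and the choice of multipliers and plan for block $j$, but not the draw of $\psi$. Let $\mathcal F_{K+1}$ contain everything, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$.

Fix a block $j$. We write $t=t_j$ and $t'=t_{j+1}$, and mostly suppress $j$. Let
$$Y_s=(\psi_s,\omega_{t,s},\dots,\omega_{t'-1,s}).$$
The $Y_s$ are independent given $\mathcal F_j$, and they are $\mathcal F_{j+1}$-measurable.

The *shadow* of item $s$ starts the block in the item's state and follows $\psi_s$, using the same $\omega_{\tau,s}$. Its reward $\hat R_s$ over the block and its state $\hat x_s$ in period $t'$ are determined by $\mathcal F_j$ and $Y_s$. Let $R_s$ be the item's actual reward over the block.

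The item is *diverted* in the first period $\sigma$ of the block in which its action differs from its shadow's. Set $b_s=T-\sigma+1$ in that case, and $b_s=0$ if there is no such period. Let $A_j=\mathbb E\sum_sb_s$.

For multipliers $\mu=(\mu_{t'},\dots,\mu_T)\ge0$, write $\mathbf N=(N_{t'},\dots,N_T)$ and define
$$v_s(\mu)=\hat R_s+V^\mu_{t',s}(\hat x_s),\qquad F(\mu)=\mu\cdot\mathbf N+\sum_sv_s(\mu).$$
In the last block these vectors are empty. We always have $0\le V^\mu_{\tau,s}\le T-\tau+1$, and an item agrees with its shadow until it is diverted. Hence
$$\big|v_s(\mu)-R_s-V^\mu_{t',s}(x_{t',s})\big|\le b_s\quad\text{for all }\mu\ge0. \tag{9}$$
Summing over $s$ and minimizing over $\mu$ gives
$$G_j-G_{j+1}\le A_j+\mathbb E\Big[L_t(\mathbf x_t)-\min_{\mu\ge0}F(\mu)\Big]. \tag{10}$$

### A.2. Diversions Within a Block

The following lemma adapts Lemmas 2–4 of BS.

**Lemma 3.** *$A_j\le(T-k+2)2^k\sqrt N$.*

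*Proof.* Consider a period $\tau$ of the block, and let $\lambda$ be the current multipliers. Let $\nu$ be the number of items diverted earlier in the block, $\nu'$ the number diverted in period $\tau$, and $\hat n$ the number of shadows selected. We claim that
$$\nu'\le\nu+|\hat n-\mathbb E_j\hat n|. \tag{11}$$

Split the items not previously diverted into the set $U_1$ that $\psi$ selects and the set $U_0$ that it does not. Then $\hat n-\nu\le|U_1|\le\hat n$. By Proposition 1(i), indices are at least $\lambda_\tau$ in $U_1$ and at most $\lambda_\tau$ in $U_0$. With the tiebreaker, every item in $U_1$ is a candidate and outranks every item in $U_0$. If $\nu'>0$, there are two cases.

(a) Some item in $U_1$ is left out. Then $N_\tau$ items are selected and none is in $U_0$, so $N_\tau\le\nu+\hat n-\nu'$. Since $\mathbb E_j\hat n\le N_\tau$, (11) follows.

(b) All of $U_1$ and some item in $U_0$ are selected. That item has a positive index, so $\lambda_\tau>0$ and $\mathbb E_j\hat n=N_\tau$. Then $\hat n-\nu+\nu'\le N_\tau$ gives (11).

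Given $\mathcal F_j$, $\hat n$ is a sum of independent Bernoulli variables with mean at most $N$. Thus $\mathbb E|\hat n-\mathbb E_j\hat n|\le\sqrt N$. By (11) and induction, the expected number diverted in period $\tau$ is at most $2^{\tau-t}\sqrt N$. The block has at most $k$ periods and ends no earlier than period $k$. Counting back from its last period,
$$A_j\le\sum_{i\ge0}(T-k+1+i)\,2^{k-1-i}\sqrt N=(T-k+2)2^k\sqrt N.\qquad∎$$

### A.3. News About Future Selections

For $\tau\ge t'$, define the following in terms of the actual selections of $\pi$:
$$q_{\tau,s}=\mathbb E[u_{\tau,s}\mid\mathcal F_j,Y_s],\qquad\Delta_\tau=\sum_s\big(q_{\tau,s}-\mathbb E_ju_{\tau,s}\big),\qquad Z_j=\Big(\sum_{\tau\ge t'}\frac{\Delta_\tau^2}{N_\tau}\Big)^{1/2}.$$
The actual selections are dependent across items. However, $q_{\tau,s}$ depends only on $\mathcal F_j$ and $Y_s$, so the terms of $\Delta_\tau$ are conditionally independent with mean zero.

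**Lemma 4.** *$\sum_{j=1}^K\mathbb EZ_j\le\sqrt{KT}$.*

*Proof.* We have $q_{\tau,s}=\mathbb E[\mathbb E_{j+1}u_{\tau,s}\mid\mathcal F_j,Y_s]$. Conditional independence and Jensen's inequality give
$$\mathbb E\Delta_\tau^2=\sum_s\mathbb E(q_{\tau,s}-\mathbb E_ju_{\tau,s})^2\le\sum_s\mathbb E(\mathbb E_{j+1}u_{\tau,s}-\mathbb E_ju_{\tau,s})^2.$$
Martingale increments are orthogonal, so the right side sums over $j$ to at most $\sum_s\mathbb Eu_{\tau,s}^2=\mathbb E\,n_\tau\le N_\tau$. Hence $\sum_j\mathbb EZ_j^2\le T$, and the Cauchy–Schwarz inequality completes the proof. ∎

### A.4. The Cost of a Reoptimization

The last part of the next proof uses a standard device for obtaining fast rates in statistical learning (see, e.g., Boucheron et al. 2005). The second moment of a bounded nonnegative variable is controlled by its mean.

**Lemma 5.** *With $\eta=1/(2K)$,*
$$\mathbb E\Big[L_t(\mathbf x_t)-\min_{\mu\ge0}F(\mu)\Big]\le\eta(G+A_j)+T\sqrt{2M}\,\mathbb EZ_j+2KT^3\ln(T^2N+1)+1.$$

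*Proof.* **Reduction to a grid.** Indices never exceed $T$, so lowering a multiplier from above $T$ to $T$ changes no item value. Hence $F$ has a minimizer with all coordinates in $[0,T]$. This minimizer satisfies $\mu\cdot\mathbf N\le T^2N$ and $\mu\cdot\mathbf N\le F(\mu)\le F(0)\le TS$. Therefore $\mu\cdot\mathbf N\le TM$.

Round each coordinate up to a multiple of $1/(TN)$. Item values do not increase, and $\mu\cdot\mathbf N$ increases by at most 1. Let $\Lambda$ be the set of grid points with coordinates in $[0,T]$ and $\mu\cdot\mathbf N\le2TM$. Then
$$\min_{\mu\ge0}F(\mu)\ge\min_{\mu\in\Lambda}F(\mu)-1,\qquad\ln|\Lambda|\le T\ln(T^2N+1). \tag{12}$$
Every $\mu\in\Lambda$ has $\sum_\tau\mu_\tau^2N_\tau\le2T^2M$. By the Cauchy–Schwarz inequality,
$$\mu\cdot\Delta\le T\sqrt{2M}\,Z_j. \tag{13}$$

**Decomposition of $F$.** Let $q_s=(q_{\tau,s})_{\tau\ge t'}$, and define
$$\alpha_s=\mathbb E\Big[\sum_{\tau\ge t}r_{\tau,s}-b_s\;\Big|\;\mathcal F_j,Y_s\Big],\qquad g_s(\mu)=v_s(\mu)-\alpha_s+\mu\cdot q_s.$$
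By (9), and by (1) applied to $\pi$ from period $t'$,
$$v_s(\mu)\ge\mathbb E_{j+1}\Big[\sum_{\tau\ge t}r_{\tau,s}-b_s-\sum_{\tau\ge t'}\mu_\tau u_{\tau,s}\Big].$$
The left side is determined by $\mathcal F_j$ and $Y_s$. Conditioning on these shows that $g_s(\mu)\ge0$. For $\mu\in\Lambda$ we also have $g_s(\mu)\le T+T+T(T-1)\le2T^2$. The $g_s(\mu)$ are independent given $\mathcal F_j$.

We can now write
$$F(\mu)=\sum_s\alpha_s-\mu\cdot\Delta+H(\mu),\qquad H(\mu)=\sum_sg_s(\mu)+\sum_{\tau\ge t'}\mu_\tau(N_\tau-\mathbb E_jn_\tau). \tag{14}$$
The last sum is nonnegative and $\mathcal F_j$-measurable.

If the shadows continue to follow $\psi$ after the block, they earn $L_t(\mathbf x_t)$ in conditional expectation and are feasible on average. Applying (1) to them gives $\mathbb E_jF(\mu)\ge L_t(\mathbf x_t)$ for every $\mu\ge0$. Since $\mathbb E_j\Delta=0$, it follows that
$$\mathbb E_jH(\mu)\ge\Gamma:=L_t(\mathbf x_t)-\mathbb E_j\sum_s\alpha_s.$$
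By (8), $\mathbb E\Gamma=G_j+A_j\le G+A_j$.

**A uniform lower bound on $H$.** Let $\theta=\eta/T^2$. For $0\le g\le2T^2$,
$$e^{-\theta g}\le1-\theta g+\tfrac12\theta^2g^2\le1-\theta(1-\eta)g.$$
By conditional independence, every $\mu\in\Lambda$ therefore satisfies
$$\mathbb E_je^{-\theta H(\mu)}\le e^{-\theta(1-\eta)\mathbb E_jH(\mu)}\le e^{-\theta(1-\eta)\Gamma}.$$
Summing over $\Lambda$ and applying Jensen's inequality gives
$$\mathbb E_j\min_{\mu\in\Lambda}H(\mu)\ge(1-\eta)\Gamma-2KT^2\ln|\Lambda|. \tag{15}$$

Combining (12)–(15), we obtain
$$\mathbb E_j\min_{\mu\ge0}F(\mu)\ge L_t(\mathbf x_t)-\eta\Gamma-T\sqrt{2M}\,\mathbb E_jZ_j-2KT^3\ln(T^2N+1)-1.$$
Taking expectations proves the lemma. ∎

**Proof of Proposition 3.** Substitute Lemma 5 into (10) and sum over the $K$ blocks. Using Lemma 4 and $K\eta=\frac12$,
$$G\le\tfrac12G+\tfrac32\sum_jA_j+T\sqrt{2KTM}+2K^2T^3\ln(T^2N+1)+K.$$
Move $\frac12G$ to the left side, double, and apply Lemma 3. Since $2\sqrt2\le3$ and $2K\le3K^2T^3\ln(T^2N+1)$, this gives (3). ∎
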